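\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\sz}{\mathsf z}
\newcommand{\sv}{\mathsf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\|#1\|}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spn}{span}

\title{Over-relaxed Douglas--Rachford Finds Strictly Feasible\\ and Strictly Complementary Solutions}
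\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of the local theory of the Douglas--Rachford method (DR) assumes that the limit is non-degenerate, which cannot be checked in advance. We show that over-relaxation produces this property. For every relaxation parameter $\lambda\in{]1,2[}$ and every solvable polyhedral problem, DR converges to a strictly complementary solution from almost every starting point. For linear programs, the unrelaxed primal-dual hybrid gradient method does the same for all but countably many dual step sizes, provided no initial reduced cost is zero. For two arbitrary closed convex sets whose relative interiors meet, over-relaxed DR generically converges to a point of both relative interiors. Under a Slater condition with radius $r$ and initial distance $R\ge 2r$, it reaches an exact solution within $(R/r)^{\beta}$ iterations in any Hilbert space, where $\beta$ depends only on $\lambda$. These three properties of DR fail for $\lambda\le1$. They also fail when the spiral of DR is damped as in the composed alternating relaxed projection algorithm.
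\end{abstract}

\noindent\textbf{Keywords.} Feasibility problem, Douglas--Rachford, Over-relaxation, Strict complementarity, Finite termination

\section{Introduction}

Let $X,Y$ be closed convex subsets of a real Hilbert space $\cH$ with a common point. We study the problem
\begin{equation}\label{eq:feas}
\text{find}\quad x\in X\cap Y,
\end{equation}
together with its extension to two proper closed convex functions,
\begin{equation}\label{eq:min}
\min_{x}\ f(x)+g(x).
\end{equation}
The Douglas--Rachford method (DR) \cite{LM,EB} is a standard tool for both. It also underlies ADMM and the primal-dual hybrid gradient method (PDHG) \cite{CP,OV}.

The final behavior of DR depends on which solution it selects. If the limit is \emph{non-degenerate} and the problem is polyhedral, the method eventually acts as DR on two subspaces, whose rate is governed by their Friedrichs angle \cite{BBNPW,DZ,LFP}. In linear programming, non-degeneracy means strict complementarity. Strictly complementary solutions always exist \cite{GT}, they reveal the whole optimal face, and interior-point methods converge to them \cite{GY}. First-order methods are regarded as lacking this ability \cite{LY}, so recent work has aimed at coping with degenerate limits. Lu and Yang \cite{LY} bound the time PDHG needs to identify the non-degenerate coordinates, in terms of how close those coordinates of the limit are to degeneracy; see also \cite{DILY}. The preprint \cite{FI} shows that PDHG identifies the degenerate coordinates in finite time as well.

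Less is known for curved sets. In $\R^d$, DR converges linearly when the relative interiors meet \cite{Phan}. Under Slater's condition, Spingarn \cite{Sp} proved finite termination for linear inequalities. Bauschke, Dao, Noll and Phan \cite{BDNP} extended this to an affine subspace and a polyhedron, and to a hyperplane and an epigraph. For generalized alternating projections, finite identification can fail even for polyhedra \cite{FG}.

\subsection{Motivation and contribution}

Shen and Liang \cite{SL} observe that DR is slowed down on subspaces by its spiraling trajectory, while it can be much faster than its competitors on curved sets. Their composed alternating relaxed projection algorithm (CARPA) damps the spiral. This raises the question of what the spiral contributes.

On two subspaces, DR with relaxation $\lambda$ has eigenvalues of the form $1-\lambda+\lambda e^{\pm i\theta}\cos\theta$. For $\lambda>1$ none of them lies in $[0,1[$, so every decaying mode overshoots. This suggests that an orbit cannot approach a boundary point from one side. We prove that this is so for the nonlinear iteration, with the following consequences for $\lambda\in{]1,2[}$.
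\begin{itemize}
\item For polyhedral problems, the limit is non-degenerate for almost every starting point (Theorem~\ref{thm:poly}). The identification time is bounded on bounded sets of starting points, however close the limit is to degeneracy. Unrelaxed PDHG reaches a strictly complementary solution for generic step sizes (Corollary~\ref{cor:lp}).
\item For arbitrary closed convex sets in $\R^d$ with $\ri X\cap\ri Y\neq\emptyset$, the iteration eventually sees only the affine hulls, and its limit generically lies in $\ri X\cap\ri Y$ (Theorem~\ref{thm:ri}).
\item Under Slater's condition, an exact solution is reached after a number of steps that is polynomial in the condition number and independent of the dimension (Theorem~\ref{thm:slater}). Both sets may be curved.
\end{itemize}

\subsection{Paper organization}

Section~\ref{sec:bg} collects standard tools. Section~\ref{sec:main} contains the main results. Section~\ref{sec:ex} gives applications and counterexamples. The termination bound is proved in the appendix.

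\section{Mathematical background}\label{sec:bg}

We write $\B$ for the closed unit ball. For a closed convex set $X$, the symbols $P_X$, $\iota_X$, $T_X$, $N_X$, $\ri X$ and $\rbd X$ denote its projection, indicator function, tangent cone, normal cone, relative interior and relative boundary. A closed convex cone $K$ has polar $K^\circ$ and lineality space $\lin K=K\cap(-K)$. The conjugate of $f$ is $f^*$, and $R_f=2\prox_f-\Id$ is its nonexpansive reflection.

\paragraph{Linear convergence}
We say that $z_k\to z^\star$ \emph{linearly} if $\nr{z_k-z^\star}=O(\rho^k)$ for some $\rho\in{]0,1[}$.

\begin{fact}\label{fact:lin}
Let $\cF$ be averaged, $z_{k+1}=\cF(z_k)$, and let $D\subset\fix\cF$ be nonempty, closed and convex. If $\dist(z_k,D)=O(\nr{z_k-z_{k+1}})$, then $z_k$ converges linearly to a point of $D$. If $\cF$ is piecewise affine on $\R^d$ and has a fixed point, the hypothesis holds with $D=\fix\cF$.
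\end{fact}

Indeed, averagedness makes $\dist(z_k,D)$ decay geometrically, and \cite[Theorem 5.12]{BC} applies. The second assertion follows from Robinson's error bound \cite{Rob}.

\paragraph{Polyhedral functions}
A proper function on $\R^d$ is \emph{polyhedral} if its epigraph is a convex polyhedron. Its conjugate is then polyhedral, its subdifferential takes finitely many values, and its proximity operator is piecewise affine. We use the following form of the classical reduction lemma, cf.\ \cite[Lemma 2E.4]{DR}.

\begin{lemma}\label{lem:local}
Let $f$ be polyhedral, $\bar n\in\partial f(\bar x)$ and $K=N_{\partial f(\bar x)}(\bar n)$.
\begin{itemize}
\item[(i)] For small $s$, $\prox_f(\bar x+\bar n+s)=\bar x+P_Ks$.
\item[(ii)] For small $h\in K$ and $e\in K^\circ$,
\[
\partial f(\bar x+h)=\partial f(\bar x)\cap(\bar n+N_K(h)),\qquad
\partial f^*(\bar n+e)=\partial f^*(\bar n)\cap(\bar x+N_{K^\circ}(e)).
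\]
\item[(iii)] $\dim\partial f(\bar x)=\dim K^\circ$ and $\dim\partial f^*(\bar n)=\dim K$. Their sum is at least $d$, with equality if and only if $\bar n\in\ri\partial f(\bar x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $D=\partial f(\bar x)$. For small $h$ we have $f(\bar x+h)=f(\bar x)+\sup_{n\in D}\ip hn$, so $\partial f(\bar x+h)$ is the set of maximizers of $\ip h\cdot$ on $D$. This gives the first formula in (ii). Near $\bar n$, the set $D$ agrees with $\bar n+K^\circ$. Hence, for small $(h,e)$,
\[
\bar n+e\in\partial f(\bar x+h)\iff h\in K,\ e\in K^\circ,\ h\perp e .
\]
Moreau's decomposition gives (i). Taking $e=0$ shows that $\partial f^*(\bar n)$ agrees with $\bar x+K$ near $\bar x$, and the second formula in (ii) follows by symmetry. Finally, $\dim K^\circ=d-\dim\lin K$, and $K$ is a subspace exactly when $\bar n\in\ri D$.
\end{proof}

Since $\nr{2P_Ks-s}=\nr s$, part (i) shows that the affine pieces of $R_f$ have orthogonal linear parts. This piecewise isometric structure was studied by Lawrence and Spingarn \cite{LS}.

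\section{The over-relaxed Douglas--Rachford method}\label{sec:main}

\subsection{The algorithm and a rigidity lemma}

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1: relaxed Douglas--Rachford.} Choose $z_0\in\cH$ and $\lambda\in{]0,2[}$. For $k\ge0$,
\[
\begin{aligned}
x_k&=\prox_f(z_k), & n_k&=z_k-x_k, & u_k&=x_k-n_k,\\
y_k&=\prox_g(u_k), & m_k&=u_k-y_k, & z_{k+1}&=z_k-\lambda(x_k-y_k).
\end{aligned}
\]
\end{minipage}}
\end{center}

For \eqref{eq:feas} we take $f=\iota_X$ and $g=\iota_Y$. We have $n_k\in\partial f(x_k)$, $m_k\in\partial g(y_k)$, and $z_{k+1}=\cF(z_k)$ for the averaged operator
\[
\cF=(1-\tfrac\lambda2)\Id+\tfrac\lambda2R_gR_f .
\]
Put $v_k=x_k-y_k=n_k+m_k$. The quadruple $w_k=w(z_k)=(x_k,n_k,y_k,m_k)$ lies in the space
\[
\cW=\{(x,n,y,m)\in\cH^4: x-y=n+m\},
\]
on which we define the linear maps $\sz(w)=x+n$ and $\sv(w)=x-y$.

The first lemma is a conic counterpart of the absence of eigenvalues in $]0,1[$.

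\begin{lemma}\label{lem:est}
If $w\in\cW$ satisfies $\ip xn\le0$ and $\ip ym\le0$, then
\[
\min\{t,1-t\}\,\nr w\le\sqrt2\,\nr{\sv(w)-t\sz(w)}\qquad\text{for all }t\in{]0,1[}.
\]
\end{lemma}

\begin{proof}
Let $z=x+n$, $v=x-y$, $u=x-n=y+m$ and $z'=y-m=z-2v$. The sign conditions give
\[
\nr z\le\nr u\le\nr{z'}\le|1-2t|\,\nr z+2\nr{v-tz}.
\]
Hence $\min\{t,1-t\}\nr{z'}\le\nr{v-tz}$. Moreover $\nr w^2=\frac12\nr z^2+\nr u^2+\frac12\nr{z'}^2\le2\nr{z'}^2$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rig}
Let $\lambda\in[1,2[$, let $C\subset\cW$ be a closed convex cone, and let $w_k\in C$ satisfy
\[
\sz(w_{k+1})=\sz(w_k)-\lambda\sv(w_k),\qquad \nr{w_k}=O(\rho^k),\quad \rho\in{]0,1[}.
\]
Suppose that, for some $t_0\in{]0,(1-\rho)/\lambda[}$ and $c>0$,
\begin{equation}\label{eq:hyp}
(1-t)\nr w\le c\,\nr{\sv(w)-t\sz(w)}\qquad\text{for all }w\in C,\ t\in[t_0,1/\lambda[ .
\end{equation}
Then $w_k\in\lin C$ for all $k\ge1$.
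\end{lemma}

\begin{proof}
We follow the classical proof of Pringsheim's theorem. Let $N=\sz-\lambda\sv$, $M(\zeta)=\sz-\zeta N$ and $\zeta_0=1/(1-\lambda t_0)\in{]1,1/\rho[}$. With $t=(\zeta-1)/(\lambda\zeta)$ we have $M(\zeta)=\lambda\zeta(\sv-t\sz)$ and $\lambda\zeta(1-t)=1+(\lambda-1)\zeta\ge1$. So \eqref{eq:hyp} gives
\begin{equation}\label{eq:M}
\nr w\le c\nr{M(\zeta)w}\qquad\text{for all }w\in C,\ \zeta\ge\zeta_0 .
\end{equation}
Call $\zeta\ge\zeta_0$ \emph{good} if there are $a_0,a_1,\ldots\in C$ such that, for all $j\ge0$ and $\nu\in-C^\circ$,
\[
M(\zeta)a_0=\sz(w_0),\qquad M(\zeta)a_{j+1}=Na_j,\qquad
\ip\nu{a_j}=\sum_{k\ge j}\binom kj\zeta^{k-j}\ip\nu{w_k}.
\]
The series $W(\zeta)=\sum_k\zeta^kw_k$ satisfies $M(\zeta)W(\zeta)=\sz(w_0)$ for $|\zeta|<1/\rho$. Its Taylor coefficients at $\zeta_0$ show that $\zeta_0$ is good.

Let $\zeta$ be good and put $h=1/(2c\nr N)$. By \eqref{eq:M}, $\nr{a_{j+1}}\le c\nr N\nr{a_j}$. Thus $A(s)=\sum_js^ja_j$ converges for $|s|<2h$, and $M(\zeta+s)A(s)=\sz(w_0)$. The Taylor coefficients $\sum_{j\ge i}\binom jih^{j-i}a_j$ of $A$ at $h$ lie in $C$ and satisfy the first two identities at $\zeta+h$. They satisfy the third by the binomial theorem, since all terms are nonnegative and can be rearranged. Hence $\zeta+h$ is good.

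So there are arbitrarily large good $\zeta$, and for each of them
\[
0\le\zeta^k\ip\nu{w_k}\le\ip\nu{a_0}\le c\nr\nu\nr{\sz(w_0)}.
\]
For $k\ge1$ this forces $w_k\perp C^\circ$, that is, $w_k\in\lin C$.
\end{proof}

\subsection{Polyhedral problems}

Let $f,g$ be polyhedral on $\R^d$, and let $f+g$ attain a finite minimum. Then $\cF$ has a fixed point, and every orbit converges linearly by Fact~\ref{fact:lin}.

\begin{definition}
Let $w(z)=(x,n,y,m)$. The \emph{pattern} of $z$ is
\[
\pi(z)=\big(\partial f(x),\ \partial f^*(n),\ \partial g(y),\ \partial g^*(m)\big).
\]
The \emph{defect} $\delta(z)$ is the sum of the dimensions of these four sets, minus $2d$. The point $z$ is \emph{non-degenerate} if $n\in\ri\partial f(x)$ and $m\in\ri\partial g(y)$. For an orbit $z_k\to z^\star$, the \emph{identification time} $I(z_0)\le\infty$ is the least $k$ such that $\pi(z_j)=\pi(z^\star)$ for all $j\ge k$.
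\end{definition}

By Lemma~\ref{lem:local}(iii), $\delta(z)\ge0$, with equality exactly at non-degenerate points. At a fixed point this is the non-degeneracy condition of \cite{LFP}.

\begin{theorem}[Generic strict complementarity]\label{thm:poly}
Let $\Omega\subset\R^d$ be bounded.
\begin{itemize}
\item[(i)] If $\lambda\in[1,2[$, then $\sup_{z_0\in\Omega}I(z_0)<\infty$.
\item[(ii)] If $\lambda\in{]1,2[}$, then the points $z_0\in\Omega$ with a degenerate limit lie in finitely many hyperplanes. In particular, the limit is non-degenerate for almost every $z_0\in\R^d$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to cones.} A \emph{conic pair} is a pair $(\iota_{K_1},\iota_{K_2})$ with $K_1,K_2$ polyhedral cones. Lemma~\ref{lem:local} associates a conic pair with each fixed point $z^\star$; we mark its objects by primes. For small $s$ we have $\cF(z^\star+s)=z^\star+\cF'(s)$, and $\pi'(s)$ determines $\pi(z^\star+s)$. Also $\delta'(0)=\delta(z^\star)$.

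Suppose the orbit of $z_0$ tends to $z^\star$. By nonexpansiveness, all orbits starting close enough to $z_0$ enter a given ball around $z^\star$ by a common time, and stay there. Therefore
\begin{equation}\label{eq:locbd}
I'\text{ is bounded on }\R^d\quad\Longrightarrow\quad I\text{ is bounded near }z_0 .
\end{equation}
By compactness, (i) follows if $I$ is bounded on $\R^d$ for every conic pair. We prove this by induction on $\delta(0)$.

\emph{Step 2: the defect drops.} Fix a conic pair, and put
\[
C=(K_1\times K_1^\circ\times K_2\times K_2^\circ)\cap\cW,\qquad G=\{z:w(z)\in\lin C\}.
\]
For $x\in K$, the cone $N_K(x)=K^\circ\cap x^\perp$ has smaller dimension than $K^\circ$ exactly when $x\notin\lin K$. So $\delta(z)<\delta(0)$ exactly when $z\notin G$.

For $\ell\in\lin C$, Moreau's decomposition gives $w(z+\sz(\ell))=w(z)+\ell$. Hence $G=\sz(\lin C)$ is a subspace, and
\[
\cF(z+s)=\cF(z)+\cF(s),\qquad \pi(z+s)=\pi(z)\qquad(z\in\R^d,\ s\in G).
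\]
It follows that $S=\{z:\cF^k(z)\in G\text{ for all }k\ge0\}$ is an invariant subspace. The function $I$ vanishes on $S$, and it is unchanged by translations in $S$ and by positive scaling. If $\delta(0)=0$, then $S=\R^d$, which starts the induction.

Suppose the limit $z^\star$ of the orbit of $z_0$ lies in $G$. Being a fixed point, it lies in $S$, so the orbit of $z_0-z^\star$ tends linearly to $0$. Lemma~\ref{lem:est} gives \eqref{eq:hyp} with $c=\sqrt2/t_0$. Lemma~\ref{lem:rig} yields $\cF(z_0-z^\star)\in S$, and thus $\cF(z_0)\in S$. Consequently $\cF(z_0)\notin S$ implies $\delta(z^\star)<\delta(0)$. By the induction hypothesis and \eqref{eq:locbd},
\begin{equation}\label{eq:drop}
\cF(z_0)\notin S\quad\Longrightarrow\quad I\text{ is bounded near }z_0 .
\end{equation}

\emph{Step 3: compactness.} We show that $I$ is bounded on every subspace $L\supset S$, by a second induction on $\dim L$. The case $L=S$ is clear. Otherwise, cover $L\cap S^\perp$ by finitely many polyhedral cones $P\subset L\cap S^\perp$, on each of which $\cF$ agrees with a linear map $A$.

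If $Az\notin S$ for every nonzero $z\in\spn P$, then \eqref{eq:drop} bounds $I$ on the compact set of unit vectors of $P$, hence on $P$. If not, $A(\spn P)+S$ has smaller dimension than $L$. Then $I$ is bounded on $\cF(P)$, hence on $P$, because $I(z)\le1+I(\cF(z))$. Taking $L=\R^d$ proves (i).

\emph{Step 4: proof of (ii).} If $\partial f(x)=\partial f(x')=D$, monotonicity gives $x-x'\perp D-D$. The same holds for $f^*$. So the points $x+n$ with $(\partial f(x),\partial f^*(n))=(D,D^*)$ lie in an affine subspace of dimension at most $2d-\dim D-\dim D^*$. This is less than $d$ when $n\in\rbd\partial f(x)$. The same argument applies to $g$ and $u=R_f(z)$. There are finitely many patterns, and the affine pieces of $R_f$ are invertible. Hence the set $\Sigma$ of degenerate points lies in finitely many hyperplanes.

Let $k$ bound $I$ on $\Omega$. If $z_0\in\Omega$ has a degenerate limit, then $z_k\in\Sigma$, since the pattern determines the defect. The pieces of $\cF$ have linear parts $(1-\frac\lambda2)\Id+\frac\lambda2O$ with $O$ orthogonal, and these are invertible for $\lambda\ne1$. So the preimage of $\Sigma$ under $\cF^k$ lies in finitely many hyperplanes.
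\end{proof}

\subsection{General convex sets}

We return to \eqref{eq:feas}. Assume that there are a point $a$, a radius $r>0$ and closed subspaces $U,V$ with
\begin{equation}\label{eq:cq}
a+(U\cap r\B)\subset X\subset a+U,\qquad a+(V\cap r\B)\subset Y\subset a+V .
\end{equation}
In $\R^d$, such data exist if and only if $\ri X\cap\ri Y\ne\emptyset$. We record two consequences. Testing the normal vectors against the two balls gives
\begin{equation}\label{eq:normal}
r\nr{P_Un_k}\le\ip{n_k}{x_k-a},\qquad r\nr{P_Vm_k}\le\ip{m_k}{y_k-a},
\end{equation}
and the right-hand sides add up to $\ip{v_k}{z_k-a}-\nr{v_k}^2$. Next, convexity gives
\begin{equation}\label{eq:shrink}
x\in a+U,\quad\dist(x,X)\le\eta\quad\Longrightarrow\quad\frac{rx+\eta a}{r+\eta}\in X,
\end{equation}
and likewise for $Y$.

\begin{theorem}[Generic strict feasibility]\label{thm:ri}
Let $X,Y\subset\R^d$ be closed and convex with $\ri X\cap\ri Y\ne\emptyset$.
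\begin{itemize}
\item[(i)] For every $\lambda\in{]1,2[}$ and every $z_0$, the sequence $x_k$ converges to some $x^\star\in X\cap Y$, and
\[
x_k=P_{a+U}(z_k),\qquad y_k=P_{a+V}(u_k)\qquad\text{for all large }k .
\]
\item[(ii)] For all but countably many $\lambda\in{]1,2[}$, we have $x^\star\in\ri X\cap\ri Y$ for almost every $z_0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: linear convergence.} The orbit is bounded. By \eqref{eq:normal} and $n_k+m_k=v_k$, the vector $n_k$ is within $O(\nr{v_k})$ of both $U^\perp$ and $V^\perp$, hence of $U^\perp\cap V^\perp$. Similarly, some point of $a+(U\cap V)$ is within $O(\nr{v_k})$ of both $x_k$ and $y_k$. By \eqref{eq:shrink}, $\dist(x_k,X\cap Y)=O(\nr{v_k})$. Fact~\ref{fact:lin} therefore applies to $D=(X\cap Y)+(U^\perp\cap V^\perp)\subset\fix\cF$. We obtain $\nr{w_k-w^\star}=O(\rho^k)$ for some $\rho\in{]0,1[}$, where
\[
w^\star=(x^\star,n^\star,x^\star,-n^\star),\qquad x^\star\in X\cap Y,\qquad n^\star\in U^\perp\cap V^\perp .
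\]

\emph{Step 2: a cone containing the tail.} For $\varepsilon>0$ define the closed convex cone
\[
N_X^\varepsilon=\{n:\ip n{x-x^\star}\le\varepsilon\ip n{x^\star-a}\text{ for all }x\in X\},
\]
define $N_Y^\varepsilon$ likewise, and let $C_\varepsilon=(T_X(x^\star)\times N_X^\varepsilon\times T_Y(x^\star)\times N_Y^\varepsilon)\cap\cW$.

Fix $t_0\in{]0,(1-\rho)/\lambda[}$. Then \eqref{eq:hyp} holds on $C_\varepsilon$ for some $\varepsilon$ and $c$. Otherwise there would be unit vectors $w^j\in C_{1/j}$ and $t_j\in[t_0,1/\lambda]$ with $\sv(w^j)-t_j\sz(w^j)\to0$. A cluster point $w$ has $n\in N_X(x^\star)$ and $m\in N_Y(x^\star)$, so $\ip xn\le0$ and $\ip ym\le0$. As $1/\lambda<1$, this contradicts Lemma~\ref{lem:est}.

For $x\in X$, normality and \eqref{eq:normal} give
\[
\ip{n_k}{x-x^\star}\le\nr{P_Un_k}\nr{x_k-x^\star},\qquad
\ip{n_k}{x^\star-a}\ge\nr{P_Un_k}\,(r-\nr{x_k-x^\star}).
\]
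Since $n^\star\perp U$, we get $n_k-n^\star\in N_X^\varepsilon$ for large $k$. The same argument for $Y$ shows that $w_k-w^\star\in C_\varepsilon$ for large $k$. By Lemma~\ref{lem:rig}, eventually $w_k-w^\star\in\lin C_\varepsilon$. An element of $\lin N_X^\varepsilon$ is constant as a functional on $X$, so it lies in $U^\perp$. Thus $n_k\in U^\perp$ and $m_k\in V^\perp$, which proves (i).

\emph{Step 3: proof of (ii).} Suppose $x^\star\in\rbd X$, and pick a nonzero $\nu\in U\cap N_X(x^\star)$. For large $k$ we have $x_k-x^\star\in\lin T_X(x^\star)$, so $x_k$ also maximizes $\ip\nu\cdot$ on $X$. Hence $x_k\in\rbd X$ and $z_k\in\rbd X+U^\perp$. In the same way, $x^\star\in\rbd Y$ implies $(2P_{a+U}-\Id)(z_k)=u_k\in\rbd Y+V^\perp$ for large $k$. So every orbit with $x^\star\notin\ri X\cap\ri Y$ meets a fixed Borel null set.

By Rademacher's theorem, $Q=R_gR_f$ is differentiable almost everywhere. Let $Z_\lambda$ be the set where $\det\big((1-\frac\lambda2)\Id+\frac\lambda2Q'(z)\big)=0$. This determinant is a nonzero polynomial in $\lambda$ of degree at most $d$, so each $z$ lies in at most $d$ of the sets $Z_\lambda$. Hence only countably many $Z_\lambda$ have positive measure. For every other $\lambda$, the area formula shows that $\cF^{-1}(E)$ is null whenever $E$ is a Borel null set. The claim follows by iterating.
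\end{proof}

When $V=\cH$, condition \eqref{eq:cq} is a Slater condition. In $\R^d$ it can be met whenever $X\cap\operatorname{int}Y\ne\emptyset$. In this case we can bound the number of iterations, with no reference to the dimension or to the boundaries of the sets.

\begin{theorem}[Termination in polynomially many steps]\label{thm:slater}
For every $\lambda\in{]1,2[}$ there is a constant $\beta=\beta(\lambda)$ with the following property. Let $\cH$ be any real Hilbert space, let $X,Y$ be closed convex sets satisfying \eqref{eq:cq} with $V=\cH$, and put $\kappa=\max\{2,\nr{z_0-a}/r\}$. Then there is $x^\star\in X\cap Y$ such that
\[
x_k=x^\star\qquad\text{for all }k\ge\kappa^\beta .
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Note that the algorithm uses neither $a$ nor $r$.

\begin{remark}[Relation with existing work]
Termination by overshooting goes back to Motzkin and Schoenberg \cite{MS}. Nonnegative combinations of DR iterates are used in \cite{Sp,BDNP}. Power series attached to the degenerate coordinates are used in \cite{FI}, which is the closest precedent for Lemma~\ref{lem:rig} and proves $I(z_0)<\infty$ for PDHG. The new content of Theorem~\ref{thm:poly} is the uniformity in (i) and the statement (ii). Theorem~\ref{thm:slater} needs a different argument, because the cone of Theorem~\ref{thm:ri} captures the orbit only after an uncontrolled time.
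\end{remark}

\section{Applications and examples}\label{sec:ex}

\subsection{Linear programming}

Consider a solvable program $\min\{c^\top p:Ap=b,\ p\ge0\}$. For step sizes $\tau,\sigma>0$ with $\tau\sigma\nr A^2<1$, relaxed PDHG reads
\[
\hat p=[p-\tau(c-A^\top q)]_+,\qquad\hat q=q+\sigma\big(b-A(2\hat p-p)\big),\qquad
(p,q)\leftarrow(1-\lambda)(p,q)+\lambda(\hat p,\hat q).
\]
An optimal pair is \emph{strictly complementary} if every entry of $p^\star+c-A^\top q^\star$ is positive.

\begin{corollary}\label{cor:lp}
PDHG converges to a strictly complementary optimal pair in each of the following cases.
\begin{itemize}
\item[(i)] For $\lambda\in{]1,2[}$: for all admissible $\tau,\sigma$ and almost every $(p_0,q_0)$.
\item[(ii)] For $\lambda=1$: for every $\tau$, every $(p_0,q_0)$ such that $c-A^\top q_0$ has no zero entry, and all but countably many admissible $\sigma$.
\end{itemize}
\end{corollary}

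\begin{proof}
We use the lifting of \cite{OV}. Let $B=((\tau\sigma)^{-1}\Id-AA^\top)^{1/2}$ and $M=[A\ \ B]$. Let $f(p,p')=\tau c^\top p$ if $p\ge0$ and $p'=0$, and $f=+\infty$ otherwise. Let $g$ be the indicator function of $\{y:My=b\}$. The map $(p,q)\mapsto z=(p,0)+\tau M^\top q$ is a linear bijection. Since $MM^\top=(\tau\sigma)^{-1}\Id$, one step of Algorithm 1 gives
\[
x=(\hat p,0),\qquad y=u+\tau M^\top\hat q,\qquad z-(x-y)=(\hat p,0)+\tau M^\top\hat q .
\]
So the two iterations are conjugate. The pattern of $z$ is equivalent to the sign vector of $p-\tau(c-A^\top q)$, and $z$ is non-degenerate exactly when this vector has no zero entry. At an optimal pair, this is strict complementarity. Theorem~\ref{thm:poly}(ii) gives (i).

Now let $\lambda=1$, and suppose the limit is degenerate at index $i$. By Theorem~\ref{thm:poly}(i), $(p_k-\tau(c-A^\top q_k))_i=0$ for all large $k$. Hence $(p_k)_i=0$ and $(c-A^\top q_k)_i=0$ for all large $k$. Fix $k$, $i$ and the coordinates that are set to zero by $[\cdot]_+$ in each of the first $k$ steps. Then $(c-A^\top q_k)_i$ is a polynomial in $\sigma$, whose value at $\sigma=0$ is $(c-A^\top q_0)_i\ne0$. So $\sigma$ is a root of one of countably many nonzero polynomials.
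\end{proof}

Degenerate limits are reported to be common in computations \cite{LY,FI}. This is compatible with the corollary, which concerns exact arithmetic and generic choices, and gives no lower bound on the entries of $p^\star+c-A^\top q^\star$.

\subsection{Sparse inverse problems and matrix inequalities}

As in \cite{SL}, let $X=\{x:Ax=b\}$ and $Y=\{x:\nr x_1\le\nr{x^\star}_1\}$, and assume $X\cap Y=\{x^\star\}$ with $x^\star\ne0$. Let $\lambda\in{]1,2[}$. By Theorem~\ref{thm:poly}, for almost every $z_0$ the limit $m^\star$ lies in $\operatorname{ran}A^\top\cap\ri N_Y(x^\star)$. After scaling, it equals $\operatorname{sign}(x^\star)$ on the support of $x^\star$ and has modulus less than $1$ elsewhere. The method thus produces a strict dual certificate along with the signal.

Next, let $Y$ be the positive semidefinite cone, and let $X$ be an affine space containing a matrix $a$ with least eigenvalue $r>0$. Theorem~\ref{thm:slater} gives an exact solution within $\kappa^\beta$ steps, whatever the size of the matrices. By Theorem~\ref{thm:ri}, this solution is generically positive definite.

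\subsection{Over-relaxation cannot be dropped}

\paragraph{A half-line}
Let $X=\R$, $Y=[0,\infty[$ and $z_0<0$. For $\lambda\le1$ we have $x_k=z_k=(1-\lambda)^kz_0$. The limit is the degenerate boundary point $0$, and for $\lambda<1$ it is never reached.

\paragraph{Two non-polyhedral sets}
For $\lambda=1$, termination fails even when the interiors meet. Let $\epsilon_k=10^{-k-1}$, $s_0=1$, $s_{k+1}=\epsilon_ks_k$, and define in $\R^2$
\[
x_k=s_k(2\epsilon_k-1,\ \epsilon_k),\quad n_k=-s_k(2\epsilon_k,\ 1+\epsilon_k),\quad
y_k=s_k(\epsilon_k,\ 1),\quad m_k=s_k(3\epsilon_k-1,\ 2\epsilon_k).
\]
Let $X=\{x:\ip{n_k}{x-x_k}\le0\ \forall k\}$ and $Y=\{y:\ip{m_k}{y-y_k}\le0\ \forall k\}$. Each of $\ip{n_k}{x_l}$ and $\ip{m_k}{y_l}$ is negative for $l<k$, at least $\epsilon_ks_k^2/2$ for $l=k$, and at most $2\epsilon_k^2s_k^2$ for $l>k$. Hence $x_l\in X$ and $y_l\in Y$ for all $l$. Both sets contain $[\frac12,\frac32]^2$. With $z_k=-s_k(1,1)$ we have
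\[
x_k+n_k=z_k,\qquad x_k-n_k=y_k+m_k,\qquad y_k+n_k=z_{k+1},
\]
so this is an orbit of Algorithm 1. But $\ip{m_k}{x_k}>s_k^2/2>\ip{m_k}{y_k}$, so $x_k\notin Y$ for every $k$.

\paragraph{Damping the spiral}
In our notation, CARPA \cite{SL} is $z_{k+1}=(1-\mu)z_k+\mu(y_k+(1-\gamma)n_k)$. Fix $\gamma\in{]0,1[}$ and $\mu\in{]0,2/(1+\gamma)[}$. Take $(c,s)=(\cos\theta,\sin\theta)$ with $\theta>0$ so small that $2cs<\gamma$ and $\mu(s^2+\gamma)<1$. Let $X=\R\times\{0\}$ and $Y=\{(\xi_1,\xi_2):c\xi_2\ge s\xi_1\}$. On the positive quadrant, CARPA is the linear map
\[
(1-\mu)\Id+\mu\begin{bmatrix}c^2&-cs\\cs&c^2-\gamma\end{bmatrix}.
\]
Its eigenvectors are $(1,\eta_\pm)$, where $\eta_\pm>0$ solve $cs\eta^2-\gamma\eta+cs=0$. The eigenvalues $1-\mu(s^2+cs\eta_\pm)$ lie in $]0,1[$. From the open cone between the eigenvectors, the iterates therefore tend to the degenerate boundary point $0$, and $x_k\notin Y$ for every $k$.

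\section{Conclusions}

Over-relaxation affects which solution DR finds. For polyhedral problems and for convex sets with intersecting relative interiors, it generically selects a strictly complementary or strictly feasible one. Under Slater's condition it also terminates in a dimension-free polynomial number of steps. Damping the spiral can improve the rate on subspaces, but it gives up these properties.

The bound in Theorem~\ref{thm:poly}(i) is not explicit, and the exponent that our proof gives for Theorem~\ref{thm:slater} is large. Sharp versions of both remain open. Our results also do not cover curved sets that only touch, such as the ball and tangent line of \cite{SL}.

\appendix
\section{Proof of Theorem~\ref{thm:slater}}\label{app}

Throughout, the constants in $O(\cdot)$ and the positive constants $c_0,c_1,c_2$ depend only on $\lambda$. The plan is to extract many bounded averages from a long non-terminating orbit. Slater's condition keeps every mean of these averages away from zero. Convexity forces earlier means to differ from later ones. The two facts can coexist on only $O(\log\kappa)$ dyadic scales.

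\paragraph{Step 1: geometric decay}
Let $R=\kappa r$, $p_k=P_Un_k$, $q_k=n_k-p_k$, $s_k=x_k+p_k$ and $e_k=\nr{p_k}+\nr{m_k}$. Then $z_k=s_k+q_k$ and
\begin{equation}\label{eq:split}
s_{k+1}=s_k-\lambda(p_k+P_Um_k),\qquad q_{k+1}=(1-\lambda)q_k-\lambda P_{U^\perp}m_k .
\end{equation}
By \eqref{eq:normal},
\begin{equation}\label{eq:fejer}
\nr{z_{k+1}-a}^2\le\nr{z_k-a}^2-2\lambda re_k-\lambda(2-\lambda)\nr{v_k}^2 .
\end{equation}
So $\nr{z_k-a}\le R$, and the tails $\tau_k=\sum_{j\ge k}e_j$ are at most $\kappa^2r/2$. By \eqref{eq:split}, $q_k\to0$, and $s_k,z_k,x_k,y_k$ tend to a common point $x^\star\in X\cap Y$. Translate so that $x^\star=0$. Then $X\subset U$, $\nr a\le R$, $\nr{s_k}\le2\tau_k$ and $\nr{x_k}\le3\tau_k$. It suffices to find $k\le\kappa^{O(1)}$ with $\tau_k=0$.

Fix $k$ and put $\epsilon=2(e_k+e_{k+1})$. By \eqref{eq:split}, the points $s_k$, $s_k-q_k$ and $s_k-(1-\lambda)q_k$ are within $\epsilon$ of $x_k$, $y_k$ and $y_{k+1}$, respectively. Let
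\[
\theta=\epsilon/(r+\epsilon),\qquad\hat s=(1-\theta)s_k+\theta a,\qquad\hat q=(1-\theta)q_k .
\]
By \eqref{eq:shrink} and convexity, $\hat s\in X$ and $\hat s-\alpha\hat q\in Y$ for all $\alpha\in[1-\lambda,1]$. Hence $\hat s+(1-\lambda)^j\hat q$, $j\ge0$, is an orbit of $\cF$. It starts within $\theta R\le\kappa\epsilon$ of $z_k$ and tends to $\hat s$. Nonexpansiveness gives $\nr{\hat s}\le\kappa\epsilon$. Also $\nr{\hat s-s_k}\le\kappa\epsilon$, so
\begin{equation}\label{eq:eb}
\nr{s_k}\le4\kappa(e_k+e_{k+1}).
\end{equation}

Since $q_k=v_k-p_k-m_k$, we get $\nr{z_k}\le5\kappa(e_k+e_{k+1})+\nr{v_k}$. The sequence $\nr{z_k}$ is nonincreasing. Averaging over $k<N$ and using \eqref{eq:fejer} gives $\nr{z_N}\le r\cdot O(\kappa^3/N+\kappa/\sqrt N)$. After discarding $O(\kappa^3)$ iterates, we may thus assume $\nr{x_k},\nr{y_k}\le\nr{z_k}\le r/2$ for all $k$. Then \eqref{eq:normal} gives $-\ip a{v_k}\ge re_k/2$. Summing,
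\begin{equation}\label{eq:pos}
-\ip a{s_k}=-\ip a{z_k}\ge r\tau_k/2 .
\end{equation}
Together with \eqref{eq:eb}, this yields $\tau_k\le8\kappa^2(\tau_k-\tau_{k+2})$, that is,
\begin{equation}\label{eq:decay}
\tau_{k+2}\le\big(1-\tfrac1{8\kappa^2}\big)\tau_k .
\end{equation}

\paragraph{Step 2: removing the alternating mode}
The vector $q_k$ need not be $O(\tau_k)$. We therefore pass to
\[
\tilde w_k=(\tilde x_k,\tilde n_k,\tilde y_k,\tilde m_k)=\big(w_{k+1}+(\lambda-1)w_k\big)/\lambda\in\cW .
\]
This sequence satisfies $\sz(\tilde w_{k+1})=\sz(\tilde w_k)-\lambda\sv(\tilde w_k)$, with $\tilde x_k\in X$ and $\tilde y_k\in Y$. By \eqref{eq:split} and \eqref{eq:pos},
\begin{equation}\label{eq:tilde}
\nr{\tilde w_k}=O(\tau_k),\qquad-\ip a{\sz(\tilde w_k)}\ge c_1r\tau_k .
\end{equation}
We have $\ip{n_k}{x_k}=\ip{p_k}{x_k}\le3\tau_k^2$. Moreover $y_k=-q_k+O(\tau_k)$, so \eqref{eq:split} gives $y_k=(1-\lambda)^2y_{k-2}+O(\tau_{k-2})$ for $k\ge2$. Since $\ip{m_k}{y_{k-2}}\le\ip{m_k}{y_k}$ and $(1-\lambda)^2<1$, it follows that $\ip{m_k}{y_k}\le O(\tau_k\tau_{k-2})$. As $x_k$ and $y_k$ maximize $\ip{n_k}\cdot$ on $X$ and $\ip{m_k}\cdot$ on $Y$, we conclude that
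\begin{equation}\label{eq:cross}
\ip{\tilde n_k}{\tilde x_l}\le O(\tau_k\tau_{k-2}),\qquad\ip{\tilde m_k}{\tilde y_l}\le O(\tau_k\tau_{k-2})\qquad(k\ge2,\ l\ge0).
\end{equation}

\paragraph{Step 3: an approximate eigenvector in every window}
Let $\eta=c_0\kappa^{-4}$, where $c_0\le1$ will be fixed in Step 4; the other constants do not depend on $c_0$ until then. Put $\ell=\lceil3/\eta\rceil$ and $L=4\ell^3$. A \emph{window} is an integer interval of length $L$ on which $\tau_k>0$. We claim that each window contains indices $i<j$ such that, with $\rho=(\tau_j/\tau_i)^{1/(j-i)}$,
\begin{equation}\label{eq:window}
\mu:=\sum_{k=i}^{j-1}\rho^{-k}\tau_k\ge\frac{\rho^{1-i}\tau_i}\eta,\qquad 1-\rho\ge c_2\kappa^{-2}.
\end{equation}

If $\tau_{i+1}\le\eta\tau_i$ for two indices $i,i+1$ of the window, take $j=i+1$. Otherwise the increments of $h(k)=-\log\tau_k$ lie in $[0,\ell]$. Let $\hat h$ be the least concave majorant of $h$ on the window. Its slopes also lie in $[0,\ell]$. Call $k$ a contact point if $\hat h(k)=h(k)$; both endpoints are contact points.

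If two consecutive contact points are at least $\ell$ apart, take them as $i,j$. If not, there are $2\ell^2$ successive intervals whose endpoints are contact points and whose lengths lie in $[\ell,2\ell]$. On one of them the slope of $\hat h$ varies by at most $1/(2\ell)$; take it as $[i,j]$. In both cases $j-i\ge\ell$, and $h$ exceeds its chord over $[i,j]$ by at most $1$. So each term of $\mu$ is at least $\rho^{-i}\tau_i/3$, which gives the first inequality in \eqref{eq:window}. The second follows from \eqref{eq:decay}.

Attach to the window the number $t=(1-\rho)/\lambda$ and the vector $W=\mu^{-1}\sum_{k=i}^{j-1}\rho^{-k}\tilde w_k$. Telescoping gives
\[
\lambda\mu\,\big(t\sz(W)-\sv(W)\big)=\rho^{1-j}\sz(\tilde w_j)-\rho^{1-i}\sz(\tilde w_i).
\]
Since $\rho^{-j}\tau_j=\rho^{-i}\tau_i$, \eqref{eq:tilde} and \eqref{eq:window} imply
\begin{equation}\label{eq:W}
\nr W=O(1),\qquad-\ip a{\sz(W)}\ge c_1r,\qquad\nr{\sv(W)-t\sz(W)}=O(\eta).
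\end{equation}

\paragraph{Step 4: there are few windows}
Let $J\ge1$ be an integer, and suppose that $\tau_k>0$ for all $k\le2^{J+1}\ell L$. Consider the windows $[2bL,(2b+1)L]$ for $0\le b<2^J\ell$. By the pigeonhole principle, $2^J$ of them have values of $t$ within $\eta$ of each other. List their vectors in order of time as $W_1,\dots,W_{2^J}$. They satisfy \eqref{eq:W} with one common $t\in[c_2\kappa^{-2}/\lambda,\,1/\lambda]$.

If $k$ lies in a later window than $l$, then \eqref{eq:decay} and $L\ge108\eta^{-3}$ give $\tau_{k-2}\le\eta\tau_l$. By \eqref{eq:cross} and the normalization by $\mu$, an earlier vector $W=(x,n,y,m)$ and a later vector $W'=(x',n',y',m')$ satisfy
\begin{equation}\label{eq:order}
\ip{n'}x\le O(\eta),\qquad\ip{m'}y\le O(\eta).
\end{equation}
Both \eqref{eq:W} and \eqref{eq:order} are preserved by averaging. So they hold when $W$ and $W'$ are the means of the first and second halves of any dyadic block of the list.

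Fix such a block. By \eqref{eq:W}, $y=(1-t)x-tn+O(\eta)$ and $m'=tx'-(1-t)n'+O(\eta)$. Expanding,
\[
\big(t^2+(1-t)^2\big)\ip{n'}x+\ip{m'}y
=t(1-t)\big(\ip{x'}x+\ip{n'}n\big)+t^2\big(\ip{n'}x-\ip{x'}n\big)+O(\eta).
\]
Put $\omega=(x,n)$, $\omega'=(x',n')$, $\bar\omega=(\omega+\omega')/2$ and $\Delta=(\omega'-\omega)/2$. Then $\ip{\omega'}\omega=\nr{\bar\omega}^2-\nr\Delta^2$, and antisymmetry gives $|\ip{n'}x-\ip{x'}n|\le2\nr\Delta\nr{\bar\omega}$. Using \eqref{eq:order} and dividing by $t$,
\begin{equation}\label{eq:angle}
(1-t)\big(\nr{\bar\omega}^2-\nr\Delta^2\big)-2\nr\Delta\nr{\bar\omega}\le O(\eta\kappa^2)=O(c_0\kappa^{-2}).
\end{equation}
By \eqref{eq:W} and $\nr a\le\kappa r$, we also have $\nr{\bar\omega}^2\ge c_1^2/(2\kappa^2)$.

Let $\chi=(1-1/\lambda)/4$, so that $\chi\le(1-t)/4$. If $\nr\Delta\le\chi\nr{\bar\omega}$, the left side of \eqref{eq:angle} is at least $\chi\nr{\bar\omega}^2\ge\chi c_1^2/(2\kappa^2)$. We fix $c_0$ so small that this is impossible. Then every dyadic block satisfies
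\[
\tfrac12\big(\nr\omega^2+\nr{\omega'}^2\big)=\nr{\bar\omega}^2+\nr\Delta^2\ge(1+\chi^2)\nr{\bar\omega}^2 .
\]
Start with the whole list, and pass $J$ times to the half for which $\nr\omega$ is larger. We end at a single vector, whose norm is $O(1)$. Hence $(1+\chi^2)^J=O(\kappa^2)$.

This inequality fails for some $J=O(\log\kappa)$. For that $J$, we must have $\tau_k=0$ for some
\[
k\le2^{J+1}\ell L=O(2^J\kappa^{16})\le\kappa^{O(1)} .
\]
Adding the $O(\kappa^3)$ discarded iterates and using $\kappa\ge2$ completes the proof. \qed

\end{document}
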